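# A Short Convergence Proof for Burke's Sequential Quadratic Programming Method for Potentially Infeasible Programs

Claude

*Autonomous unpublished manuscript*

We give a short proof of the global convergence theorem for Burke's sequential quadratic programming method. The functions are $C^1$, the constraint sets are closed and convex, and the subproblem parameters lie in a compact set. Neither feasibility nor a constraint qualification is assumed. If the penalty parameters are bounded, every cluster point of the iterates is stationary in Burke's generalized sense. Otherwise, every cluster point of the iterates at which the penalty parameter increases is a Fritz John point or an external stationary point. The proof passes to the limit in one separation inequality, and so avoids the existence, boundedness, and semi-continuity theory for the Kuhn–Tucker multipliers of the subproblems. We also recover the convergence of the search directions to zero when the penalty parameters are bounded, the penalty function is bounded below on the iterates, and the derivatives are bounded on the iterates and uniformly continuous along the trial segments of the line search. An example shows that, for unbounded iterates, uniform continuity on their convex hull alone does not suffice.

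## 1. INTRODUCTION

This paper concerns the problem

$$\text{NLP:}\qquad \text{minimize } f(x)\quad\text{subject to } g(x)\in C \text{ and } x\in X.$$

Here $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ are $C^1$, and $C\subset\mathbb R^m$ and $X\subset\mathbb R^n$ are nonempty closed convex sets. The problem may have no feasible point.

The sequential quadratic programming (SQP) method of Wilson [13], Han [7], and Powell [10] breaks down when the linearized constraints are inconsistent. Building on Burke and Han [3] and Sahba [12], Burke [1] restored consistency by enlarging $C$. His main result [1, Theorem 8.1 and Corollaries 8.3, 8.4] describes the global behavior of the resulting method and the stationarity of its cluster points.

Most of the proof in [1] is a study of the Kuhn–Tucker multipliers of the subproblems. The radius of the enlargement is shown to be locally Lipschitz. The multipliers are then shown to exist, to have a closed graph, and to be locally bounded wherever a constraint qualification holds, with separate arguments at feasible and infeasible points. Later analyses of related methods for inequality constraints also go through these multipliers. Facchinei, Kungurtsev, Lampariello, and Scutari [5] construct Slater points for the subproblems and deduce local bounds on the multipliers. Oztoprak and Byrd [9] divide their analysis according to whether the multipliers are bounded.

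None of this is needed for Burke's theorem. Separation gives every subproblem a Fritz John multiplier $(\theta,y)$ of norm one, with no regularity assumption. The inequality that defines it shows that $\theta$ is small whenever the penalty parameter is raised past a large value. The same inequality passes to the limit term by term, and its limit is the stationarity condition for NLP. One argument therefore covers both bounded and unbounded penalty parameters. Beyond elementary calculus and convexity, we use only the following fact [11, Theorem 11.3].

**1.1. SEPARATION.** *If $E\subset\mathbb R^p$ is nonempty and convex and $0\notin E$, then there is an $a\ne0$ with $a^Tu\ge0$ for all $u\in E$.*

The ingredients are classical. Multipliers with a possibly vanishing objective weight go back to John [8], and normalizing multipliers before taking limits is a standard device that also appears in [1, Proposition 6.2]. Burke, Curtis, and Wang [2] and Fu and Chen [6] use the penalty parameter as a Fritz John weight in other SQP methods. Our estimate (3.6) is a homogeneous form of [1, (5.4)], and our line search argument is the usual one, as in [1, 4]. The contribution is to work with the normalized inequality from the start, which replaces Sections 3–6 of [1] by Lemma 3.4 and Proposition 4.2.

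One hypothesis needs care. In [1, Theorem 8.1] the derivatives are assumed uniformly continuous on $\overline{\mathrm{co}}\{x_i\}$, the closed convex hull of the iterates. The proof there applies their modulus of continuity along segments ending at rejected trial points, which can lie outside this hull. We state the hypothesis on those segments, where it is used. A correction of this kind is necessary: if the hypothesis is confined to the hull, part (2) of that theorem is false for some unbounded sequences. Part (1), part (2) for bounded sequences, and both corollaries are obtained as stated in [1]. The corollaries in fact need no boundedness or uniform continuity assumption on the derivatives.

Section 2 gives two tests for stationarity. Sections 3 and 4 treat the subproblems and their limits. The algorithm is recalled in Section 5, and its convergence is proved in Section 6. Section 7 contains the example just mentioned and is not used elsewhere.

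We use the following notation.

- The symbol $|\cdot|$ denotes given norms on $\mathbb R^n$ and $\mathbb R^m$, with closed unit balls $\mathbb B$ and dual norms $|\cdot|_0$. The normal cone to a convex set $K$ at $u\in K$ is $N(u\,|\,K)$.
- For $t\ge0$, $\;C_t:=C+t\mathbb B=\{w:\operatorname{dist}(w\,|\,C)\le t\}$.
- For $x\in X$, $\;\varphi(x):=\operatorname{dist}(g(x)\,|\,C)$, $\;P_\alpha(x):=f(x)+\alpha\varphi(x)$, and
$$\ell_x(s):=\operatorname{dist}(g(x)+g'(x)s\,|\,C).$$
The function $\ell_x$ is convex, and $\ell_x(0)=\varphi(x)$.

## 2. STATIONARITY CONDITIONS FOR NLP

For $x\in X$ and $j\in\{0,1\}$, let $M_j(x)$ be the set of pairs $(y,z)$ such that

$$y\in N(g(x)\,|\,C_{\varphi(x)}),\qquad z\in N(x\,|\,X),\qquad j\nabla f(x)+g'(x)^Ty+z=0 .$$

**DEFINITION 2.1** [1, Definition 2.8]. A point $x\in X$ is *stationary* for NLP if it is one of the following:

(i) a *Kuhn–Tucker point*: $\varphi(x)=0$ and $M_1(x)\neq\varnothing$;

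(ii) a *Fritz John point*: $\varphi(x)=0$ and $M_0(x)\ne\{0\}$;

(iii) an *external stationary (ES) point*: $\varphi(x)>0$ and $M_0(x)\neq\{0\}$.

The strong ES points of [1] are special cases of (iii).

**LEMMA 2.2.** *Let $x\in X$, $\varepsilon>0$, $\theta\ge0$, and $(\theta,y)\neq0$. Suppose that*

$$\theta\,\nabla f(x)^Ts+y^T\big(g(x)+g'(x)s-w\big)\ge0 \tag{2.3}$$

*for all $s\in X-x$ with $|s|<\varepsilon$ and all $w\in C_{\varphi(x)}$. Then $M_0(x)\ne\{0\}$ if $\theta=0$, and $M_1(x)\neq\varnothing$ if $\theta>0$.*

*Proof.* Taking $s=0$ gives $y\in N(g(x)\,|\,C_{\varphi(x)})$. Taking $w=g(x)$ shows that $z:=-\theta\nabla f(x)-g'(x)^Ty$ satisfies $z^Ts\le0$ for all small $s\in X-x$. By convexity, $z\in N(x\,|\,X)$. If $\theta=0$, then $0\neq(y,z)\in M_0(x)$. Otherwise $(y,z)/\theta\in M_1(x)$. ∎

**LEMMA 2.4.** *Let $x\in X$ and $\varepsilon>0$. If $\ell_x(s)\ge\varphi(x)>0$ for all $s\in X-x$ with $|s|<\varepsilon$, then $x$ is an ES point.*

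*Proof.* The nonempty convex set

$$\{g(x)+g'(x)s-w:\ s\in X-x,\ |s|<\varepsilon,\ w\in C+\varphi(x)\operatorname{int}\mathbb B\}$$

omits the origin. By 1.1, inequality (2.3) holds for these $s$ and $w$, with $\theta=0$ and some $y\ne0$. It extends to all $w\in C_{\varphi(x)}$ by continuity, so Lemma 2.2 applies. ∎

## 3. THE MODIFIED SUBPROBLEMS

Let $\Lambda$ be the set of parameters $(\rho,\beta,\lambda,H)$ with $0<\rho\le\beta$, $0<\lambda\le1$, and $H$ symmetric positive definite. Given $\omega=(x,\rho,\beta,\lambda,H)\in X\times\Lambda$, put

$$\hat\kappa:=\min\{\ell_x(s):s\in(X-x)\cap\rho\mathbb B\},\qquad \kappa:=(1-\lambda)\varphi(x)+\lambda\hat\kappa,$$

and $S:=(X-x)\cap\beta\mathbb B$. The subproblem of [1] is

$$Q(\omega):\qquad\text{minimize } \nabla f(x)^Ts+\tfrac12s^THs\quad\text{subject to } s\in D:=\{s\in S:\ell_x(s)\le\kappa\}.$$

Since $\hat\kappa\le\kappa\le\varphi(x)$ and $\rho\le\beta$, the compact convex set $D$ is nonempty. Thus $Q(\omega)$ has a unique solution $d$. Write

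$$v:=\nabla f(x)+Hd,\qquad \Delta:=\varphi(x)-\kappa\ge0 .$$

The optimality of $d$ gives

$$v^T(s-d)\ge0\qquad\text{for all } s\in D. \tag{3.1}$$

The identity $\Delta=\lambda[\varphi(x)-\hat\kappa]$ and the inclusion $d\in D$ give, respectively,

$$\lambda[\varphi(x)-\ell_x(s)]\le\Delta\qquad\text{for all } s\in(X-x)\cap\rho\mathbb B, \tag{3.2}$$

$$\Delta\le\varphi(x)-\ell_x(d)\le|g'(x)d|. \tag{3.3}$$

**LEMMA 3.4.** *For every $\omega\in X\times\Lambda$ there are $\theta\ge0$ and $y\in\mathbb R^m$ with $\theta+|y|_0=1$ such that*

$$\theta\,v^T(s-d)+y^T\big(g(x)+g'(x)s-w\big)\ge0\qquad\text{for all } s\in S,\ w\in C_\kappa. \tag{3.5}$$

*Moreover,*

$$\theta\,v^Td\le\Delta. \tag{3.6}$$

*Proof.* Consider the convex set

$$\big\{\big(v^T(s-d)+t,\ \ g(x)+g'(x)s-w\big):\ s\in S,\ w\in C_\kappa,\ t>0\big\}.$$

If the second component vanishes, then $s\in D$, and the first component is positive by (3.1). So the set omits the origin, and 1.1 provides a vector $(\theta,y)\neq0$ whose inner product with each element is nonnegative. Letting $t\to\infty$ gives $\theta\ge0$, and letting $t\downarrow0$ gives (3.5). We scale so that $\theta+|y|_0=1$.

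Now write $g(x)=c+\varphi(x)e$ with $c\in C$ and $e\in\mathbb B$. With $s=0$ and $w=c+\kappa e$, inequality (3.5) gives $\theta v^Td\le\Delta\,y^Te\le\Delta$. ∎

## 4. LIMITS OF THE SUBPROBLEMS

Fix a compact set $\Pi\subset\Lambda$. On $\Pi$ the parameters $\beta$ and $H$ are bounded, and there is a $\sigma>0$ such that

$$\rho\ge\sigma,\qquad\lambda\ge\sigma,\qquad s^THs\ge\sigma|s|^2\quad\text{for all } s. \tag{4.1}$$

For a sequence $\{\omega_i\}\subset X\times\Pi$, we attach the index $i$ to the quantities of Section 3. The sequence $\{d_i\}$ is bounded because $|d_i|\le\beta_i$. The next result is the core of the proof.

**PROPOSITION 4.2.** *Let $\{\omega_i\}\subset X\times\Pi$ with $x_i\to\bar x$.*

(1) *If $\Delta_i>0$ and $v_i^Td_i/\Delta_i\to\infty$, then $\bar x$ is a Fritz John point or an ES point.*

(2) *If $d_i\to0$, then $\bar x$ is stationary.*

*Proof.* Take $(\theta_i,y_i)$ from Lemma 3.4, and pass to a subsequence on which $(\theta_i,y_i)\to(\theta,y)\neq0$. In case (1), $\theta=0$ by (3.6), and $\Delta_i\to0$ because $v_i^Td_i$ is bounded. In case (2), $\Delta_i\to0$ by (3.3). Hence, in both cases,

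$$\theta_id_i\to0\qquad\text{and}\qquad\kappa_i=\varphi(x_i)-\Delta_i\to\varphi(\bar x).$$

Fix $s\in X-\bar x$ with $|s|<\sigma$, and fix $w=c+\varphi(\bar x)e$ with $c\in C$ and $e\in\mathbb B$. Set

$$s_i:=s+\bar x-x_i\to s,\qquad w_i:=c+\kappa_ie\to w.$$

Then $w_i\in C_{\kappa_i}$, and $s_i\in(X-x_i)\cap\rho_i\mathbb B\subset S_i$ for large $i$. Substitute $s_i$ and $w_i$ in (3.5). Its first term is

$$\theta_i\nabla f(x_i)^Ts_i+(\theta_id_i)^T\big[H_i(s_i-d_i)-\nabla f(x_i)\big],$$

which tends to $\theta\nabla f(\bar x)^Ts$ because the bracket is bounded. The limit of (3.5) is therefore (2.3) at $\bar x$, with $\varepsilon=\sigma$. Lemma 2.2 now proves (1), and it proves (2) when $\varphi(\bar x)=0$.

Finally, (3.2) gives $\varphi(x_i)-\ell_{x_i}(s_i)\le\Delta_i/\sigma$ for large $i$, so $\ell_{\bar x}(s)\ge\varphi(\bar x)$. If $\varphi(\bar x)>0$, then $\bar x$ is an ES point by Lemma 2.4. ∎

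## 5. THE ALGORITHM

*Initialization:* Take $x_0\in X$, $\alpha_0>0$, a compact set $\Pi\subset\Lambda$, and constants $\gamma_1>0$, $0<\gamma_2<1$, and $0<\mu_1\le\mu_2<1$.

*The Iteration:* Stop if $x_i$ is stationary. Otherwise pick $(\rho_i,\beta_i,\lambda_i,H_i)\in\Pi$, solve $Q(\omega_i)$ for $d_i$, and set

$$\alpha_{i+1}:=\begin{cases}\alpha_i&\text{if } v_i^Td_i\le\alpha_i\Delta_i,\\ \max\{q_i,\,2\alpha_i\}&\text{otherwise, where } q_i:=v_i^Td_i/\Delta_i.\end{cases} \tag{5.1}$$

Define the predicted decrease

$$\delta_i:=\alpha_{i+1}[\varphi(x_i)-\ell_{x_i}(d_i)]-\nabla f(x_i)^Td_i .$$

Choose $\tau_i>0$ such that $x_{i+1}:=x_i+\tau_id_i$ lies in $X$ and

$$P_{\alpha_{i+1}}(x_{i+1})\le P_{\alpha_{i+1}}(x_i)-\mu_1\tau_i\delta_i. \tag{5.2}$$

If $\tau_i<\gamma_1$, there must also be a trial point $\tilde x_i=x_i+\tilde\tau_id_i\in X$, with $0<\tilde\tau_i\le\tau_i/\gamma_2$, such that

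$$P_{\alpha_{i+1}}(\tilde x_i)>P_{\alpha_{i+1}}(x_i)-\mu_2\tilde\tau_i\delta_i. \tag{5.3}$$

Rule (5.1) never divides by zero. Indeed, if $\Delta_i=0$, then $0\in D_i$, so $v_i^Td_i\le0$ by (3.1) and the first case applies (compare [6, Lemma 4]). In either case $v_i^Td_i\le\alpha_{i+1}\Delta_i$. Hence, by (3.3) and (4.1),

$$\delta_i\ge\alpha_{i+1}\Delta_i-\nabla f(x_i)^Td_i\ge d_i^TH_id_i\ge\sigma|d_i|^2. \tag{5.4}$$

*Remarks.* (1) This is the algorithm of [1, Sect. 7], except that we also allow $\rho_i=\beta_i$ and $\lambda_i=1$. The penalty rule [1, 5.6] has a further case, $\Delta_i=0<v_i^Td_i$, which we have just seen cannot occur.

(2) The step length rule is that of Calamai and Moré [4], in the form used in the proof of [1, Theorem 8.1]. Since $\delta_i\ge0$, inequality (5.3) with $\mu_1$ in place of $\mu_2$ implies (5.3), so that variant is covered too.

## 6. CONVERGENCE

The *Kuhn–Tucker multipliers* of $Q(\omega_i)$ are the pairs $(y,z)$ with

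$$y\in N(g(x_i)+g'(x_i)d_i\,|\,C_{\kappa_i}),\qquad z\in N(d_i\,|\,S_i),\qquad v_i+g'(x_i)^Ty+z=0.$$

They form the set called $QM_1(\omega_i)$ in [1]. They appear in the statement below but play no part in the argument.

Let $J$ be a set of indices. We say that the derivatives are *uniformly continuous along the trial segments of $J$* if there is a nondecreasing function $\nu:[0,\infty)\to[0,\infty]$, with $\nu(t)\to0$ as $t\downarrow0$, such that

$$|\nabla f(u)-\nabla f(x_i)|_0+\|g'(u)-g'(x_i)\|\le\nu(|u-x_i|) \tag{6.1}$$

whenever $i\in J$, $\tau_i<\gamma_1$, and $u\in[x_i,\tilde x_i]$. This holds if $\nabla f$ and $g'$ are uniformly continuous on some set containing these segments. In particular, it holds whenever $\{x_i\}_{i\in J}$ is bounded, since $\tilde\tau_i<\gamma_1/\gamma_2$ and the segments then lie in a compact set.

Burke's theorem is the case $J=\mathbb N$ of the following.

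**THEOREM 6.2.** *Let $\{x_i\}$ be generated by the algorithm of Section 5, let $J\subset\mathbb N$ be infinite, and suppose that $\nabla f$ and $g'$ are bounded on $\{x_i\}_{i\in J}$. Put $I:=\{i:\alpha_i<\alpha_{i+1}\}$.*

(1) *If $\alpha_i\uparrow\infty$, then $q_i\uparrow\infty$ along $I$, and $\Delta_i\to0$ along $I\cap J$.*

(2) *If $\alpha:=\sup_i\alpha_i<\infty$ and the derivatives are uniformly continuous along the trial segments of $J$, then one of the following holds:*

 (a) *$\inf_iP_{\bar\alpha}(x_i)=-\infty$ for every $\bar\alpha\le\alpha$;*

 (b) *the algorithm stops at a stationary point;*

 (c) *along $J$ we have $d_i\to0$, $\Delta_i\to0$, and*
$$\nabla f(x_i)+g'(x_i)^Ty_i^*+z_i^*\to0$$
*for any choice of Kuhn–Tucker multipliers $(y_i^*,z_i^*)$ of $Q(\omega_i)$.*

*Proof.* (1) For $i\in I$, rule (5.1) gives $\alpha_i<q_i\le\alpha_{i+1}$. Hence $q_i\uparrow\infty$ along $I$. The numerator in $\Delta_i=v_i^Td_i/q_i$ is bounded on $J$, so $\Delta_i\to0$ along $I\cap J$.

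(2) Suppose that (b) fails. Each change at least doubles $\alpha_i$, so $\alpha_i=\alpha$ for large $i$, and from then on $P_\alpha(x_i)$ is nonincreasing. If it tends to $-\infty$, then (a) holds because $P_{\bar\alpha}\le P_\alpha$. Otherwise $\tau_i\delta_i\to0$ by (5.2).

Suppose that $\delta_i$ stays bounded away from zero along an infinite subset of $J$. Along that subset $\tau_i\to0$, so the trial points eventually exist and $\tilde\tau_i\to0$. By (6.1) and the boundedness of $\{d_i\}$, the linearizations of $f$ and $g$ at $x_i$ have error $o(\tilde\tau_i)$ at $\tilde x_i$. Since $\operatorname{dist}(\cdot\,|\,C)$ is Lipschitz and $\ell_{x_i}$ is convex, once $\tilde\tau_i\le1$ we obtain

$$\begin{aligned}P_\alpha(\tilde x_i)&\le f(x_i)+\tilde\tau_i\nabla f(x_i)^Td_i+\alpha\,\ell_{x_i}(\tilde\tau_id_i)+o(\tilde\tau_i)\\&\le P_\alpha(x_i)-\tilde\tau_i\delta_i+o(\tilde\tau_i).\end{aligned} \tag{6.3}$$

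Comparison with (5.3) gives $(1-\mu_2)\delta_i\le o(1)$, a contradiction.

Thus $\delta_i\to0$ along $J$. Then $d_i\to0$ by (5.4), $\Delta_i\to0$ by (3.3), and $\nabla f(x_i)+g'(x_i)^Ty_i^*+z_i^*=-H_id_i\to0$. ∎

**COROLLARY 6.4.** *Let $\{x_i\}$ be any infinite sequence generated by the algorithm of Section 5.*

(1) *If $\alpha_i\uparrow\infty$, then each cluster point of $\{x_i\}_{i\in I}$ is a Fritz John point or an ES point.*

(2) *If $\sup_i\alpha_i<\infty$, then each cluster point of $\{x_i\}$ is stationary.*

*In particular, if $\{x_i\}$ is bounded, then it has a stationary cluster point.*

*Proof.* Let $\bar x$ be the cluster point in question, and let $x_i\to\bar x$ along $J$, with $J\subset I$ in case (1). Since $\{x_i\}_{i\in J}$ is bounded, both hypotheses on the derivatives in Theorem 6.2 hold.

In case (1), $q_i\to\infty$ along $J$, and Proposition 4.2(1) applies. In case (2), $P_\alpha(x_i)$ is eventually nonincreasing and tends to $P_\alpha(\bar x)$ along $J$, which excludes alternative (a). Hence $d_i\to0$ along $J$, and Proposition 4.2(2) applies. ∎

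This completes the convergence proof. The following remarks show that the statements are not vacuous.

*Remarks.* (1) Admissible steps exist when $\gamma_1\le1$. If $x_i$ is not stationary, then $d_i\ne0$, by Proposition 4.2(2) applied to a constant sequence. So $\delta_i>0$. Estimate (6.3), with $i$ fixed and $\alpha=\alpha_{i+1}$, shows that (5.3) fails for all small trial steps. The first of $1,\gamma_2,\gamma_2^2,\dots$ for which it fails is an admissible $\tau_i$.

(2) If $\lambda<1$, as in [1], and $x$ is not stationary, then $Q(\omega)$ has a Kuhn–Tucker multiplier. To see this, suppose that $\theta=0$ in Lemma 3.4, so that $|y|_0=1$. Take $w=c+\kappa e$ in (3.5), where $c\in C$, $e\in\mathbb B$, and $y^Te=1$. This gives $|g(x)+g'(x)s-c|\ge\kappa$ for all $s\in S$ and $c\in C$, so $\hat\kappa\ge\kappa$. Since $\lambda<1$, it follows that $\kappa=\varphi(x)$. Then (3.5) is (2.3) with $\theta=0$, and $x$ is stationary, a contradiction. Thus $\theta>0$. Taking first $s=d$ and then $w=g(x)+g'(x)d$ in (3.5) shows that $(y/\theta,\,-v-g'(x)^Ty/\theta)$ is a multiplier.

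## 7. THE UNIFORM CONTINUITY HYPOTHESIS

We show that (6.1) cannot be replaced in Theorem 6.2(2), with $J=\mathbb N$, by uniform continuity of the derivatives restricted to $\overline{\mathrm{co}}\{x_i\}$.

**EXAMPLE 7.1.** Let $X=\mathbb R^2$ and $C=(-\infty,0]$, with Euclidean norms, and write $x=(\xi,\eta)$. For $j\ge0$ put $h_j:=2^{-j}$, $t_j:=h_j/4$, and

$$a_j:=(j,\tfrac32h_j),\qquad b_j:=(j,h_j),\qquad c_j:=(j,\tfrac12h_j).$$

The closed convex set $E:=\{(\xi,\eta):\eta\ge2^{-\xi}\}$ contains every $a_j$ and $b_j$, but no $c_j$.

Let $f(x):=\eta+\sum_j\psi_j(x)$, where $\psi_j$ is smooth, $\psi_j(c_j)=2$, and $\psi_j$ is supported in a closed disc about $c_j$ that misses $E$ and has radius less than $\frac12$. Then $f$ is smooth. On $E$ we have $f=\eta$ and $\nabla f=(0,1)$.

Choose a smooth $g$ with

$$g(a_j)<0,\qquad\nabla g(a_j)=0,\qquad g(b_j)=0,\qquad\nabla g(b_j)=-\varepsilon_j(t_j,1)\quad\text{for some }\varepsilon_j>0.$$

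We take $g$ to be a sum of smooth functions supported in small disjoint discs about these points. Multiplying each summand by a small positive constant makes $g'$ bounded and Lipschitz on $\mathbb R^2$.

Use the parameters $(\rho,\beta,\lambda,H)=(1,2,\frac12,\mathrm{Id})$, $\alpha_0=\gamma_1=1$, and $\gamma_2=\mu_1=\mu_2=\frac12$. We claim that the algorithm can generate $a_0,b_0,a_1,b_1,\dots$. These points are feasible, so $\kappa=\Delta=0$ at each of them and the penalty parameter stays equal to $1$. None is stationary: at $a_j$ the constraint is inactive and $\nabla f\neq0$, while at $b_j$ the two gradients are linearly independent.

At $a_j$ we have $D=2\mathbb B$ and $d=(0,-1)$. The step $\tau=h_j/2$ leads to $b_j$. The trial step $\tilde\tau=h_j$ leads to $c_j$, where $P_1(c_j)>2>P_1(a_j)$, so (5.3) holds.

At $b_j$ the direction is the projection of $(0,-1)$ onto the half-plane $t_js_1+s_2\ge0$, namely

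$$d=\frac{t_j}{1+t_j^2}\,(1,-t_j).$$

The step $\tau=(1+t_j^2)/t_j\ge\gamma_1$ leads to $a_{j+1}$. In both cases $P_1$ decreases by exactly $\tau\delta$, so (5.2) holds. This proves the claim.

Both derivatives are bounded and uniformly continuous on $E\supset\overline{\mathrm{co}}\{x_i\}$. Yet the sequence is infinite, $P_1(x_i)>0$ for all $i$, and $|d_i|=1$ for every even $i$. Thus alternatives (a), (b), and (c) all fail. The sequence has no cluster point, in agreement with Corollary 6.4.
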